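# Random Knapsack with Limited Independence: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beier and Vöcking showed that the Nemhauser/Ullmann algorithm solves the 0/1 knapsack problem in expected polynomial time if the weights are arbitrary and the profits are independent and uniform on $[0,1]$. We determine how much of this independence is needed. Suppose the $n$ profits are uniform but only $k$-wise independent, where $k=\lfloor c\sqrt{n/\log_2 n}\rfloor$ for a constant $c>0$. If $c<2$, then the largest possible expected number of Pareto-optimal solutions is $2^{(1-c^2/4+o(1))n}$. If $c>2$, then this number and the expected running time are polynomial for all weights and all such distributions.

Changing the algorithm does not change the order of the threshold, assuming the randomized Exponential Time Hypothesis. Under this hypothesis, if $k=o(\sqrt{n/\log n})$, no exact algorithm has subexponential expected running time for all weights and all $k$-wise independent uniform integer profits.

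**Keywords**

knapsack problem, Pareto-optimal solutions, limited independence, lower bounds

## 1 Introduction

An instance of the 0/1 knapsack problem consists of positive weights $w=(w_1,\dots,w_n)$, profits $p=(p_1,\dots,p_n)$ and a capacity. We identify subsets of $[n]=\{1,\dots,n\}$ with vectors $x\in\{0,1\}^n$. The task is to maximize $p\cdot x$ among the sets whose weight $w\cdot x$ does not exceed the capacity. The problem is NP-hard, yet random instances are easy. We ask how random they have to be.

Goldberg and Marchetti-Spaccamela [12] gave an algorithm that, for any fixed failure probability, solves uniformly random instances in polynomial time. Beier and Vöcking [4] obtained polynomial *expected* time, even for adversarial weights. For independent uniform profits, they bounded the expected number of Pareto-optimal solutions by $O(n^3)$, and they exhibited weights for which it is $\Omega(n^2)$.

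The case of independent profits is now well understood. For profits in $[0,1]$ with densities at most $\phi$, Beier, Röglin and Vöcking [3] improved the upper bound to $O(\phi n^2)$. Brunsch, Goyal, Rademacher and Röglin [7] showed that this is tight as long as $\phi$ is not exponentially large. There are also polynomial bounds for several objectives and for higher moments [8, 16].

So the conclusion of the Beier/Vöcking theorem leaves no room for improvement, but its hypothesis might. All these upper bounds assume full independence, and their proofs depend on it: they fix almost all profits and use the randomness left in the remaining ones. If the profits are only *$k$-wise independent*, meaning that every $k$ of them are independent, then no such randomness need be left.

The amount of independence required has been studied for linear probing [21, 23], random graphs [2], Boolean functions [5, 6] and random 3-SAT [9]. To our knowledge, it has not been studied for random knapsack or for Pareto sets. We show that there is a sharp threshold, and we locate it including its leading constant. All logarithms are binary unless written $\ln$.

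### 1.1 Dominating sets

A set $x$ *dominates* a set $y$ if $w\cdot x\le w\cdot y$ and $p\cdot x\ge p\cdot y$, with at least one inequality strict. Following [4], we call the undominated (Pareto-optimal) sets *dominating sets*. Let $q$ be their number, where sets of equal weight and equal profit are counted once. Let $q(i)$ be the corresponding number for the first $i$ items.

The algorithm of Nemhauser and Ullmann [19] adds the items one at a time and maintains the sorted list of dominating sets. With unit-cost arithmetic, its running time is as follows.

**Lemma 1** ([4, 19])**.** *The Nemhauser/Ullmann algorithm finds an optimal solution in time $O(\sum_{i=1}^n q(i))$, and it takes time $\Omega(q)$.*

An upper bound on $q$ that holds for all weights also applies to each $q(i)$. Indeed, if each of the last $n-i$ items is made heavier than the first $i$ items together, then all dominating sets over the first $i$ items remain dominating. It therefore suffices to study $q$.

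### 1.2 Our contribution

Call a distribution on $[0,1]^n$ *$k$-uniform* if every $k$ coordinates are independent and uniform on $[0,1]$. Let $Q(n,k)$ be the supremum of $\mathbf E[q]$ over all positive weights and all $k$-uniform profit distributions.

Our main result is the following. There is a constant $C$ such that, for every $\delta>0$ and all $k$ with $k_0(\delta)\le k\le\sqrt n$,

$$2^n\Big(\frac nk\Big)^{-(\frac12+\delta)k^2}\ \le\ Q(n,k)\ \le\ 2^n\Big(\frac nk\Big)^{-(\frac12-\delta)k^2}+n^C. \tag{1}$$

For $k=\lfloor c\sqrt{n/\log n}\rfloor$ with constant $c>0$, we have $\frac12k^2\log(n/k)=(c^2/4+o(1))n$. Hence

$$Q(n,k)=\begin{cases}2^{(1-c^2/4+o(1))n}&\text{if }c<2,\\ O(n^C)&\text{if }c>2.\end{cases}$$

By Lemma 1, the expected running time of the algorithm has the same threshold. In detail, we prove the following.

- *Lower bound:* We construct $k$-uniform profits under which all $2^n$ sets are dominating with probability at least $(n/k)^{-(1/2+\delta)k^2}$. This gives the left side of (1). For constant $k$, a variant has $2^{n^{\Omega(1)}}$ dominating sets with high probability. See Section 2.

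- *Upper bound:* The right side of (1) holds for all $k$-wise independent profits in $[0,1]$ with densities at most $n^a$, where $C$ and $k_0$ now depend on the constant $a$. The proof occupies Sections 3 to 5.

- *Typical instances:* Near the threshold, the large expectation comes from rare instances. For every fixed $\gamma>0$ and polynomially bounded densities, $n^\gamma$-wise independence already gives polynomial time with high probability. So the two kinds of guarantee studied in [12] and [4] need different amounts of independence. See Section 4.

- *Arbitrary algorithms:* For integer profits, we reduce worst-case knapsack to instances with $k$-wise independent uniform profits, losing a factor $n^{O(k^2)}$ and a polynomial in the input length. This gives the conditional lower bound in the abstract. See Section 6.

The exponent $C$ given by our proof is large. We do not know whether the bound $O(n^2)$ holds immediately above the threshold.

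**Knapsack versus general problems.** The bound $O(\phi n^2)$ of [3] remains valid if the solutions are restricted to an arbitrary subset of $\{0,1\}^n$. Our upper bound does not. For such problems, $\Omega(n/\log n)$-wise independence is necessary (Corollary 8). The property of the knapsack problem that we exploit is that a dominating set remains dominating when it is restricted to a subset of the items.

## 2 Lower bound

In this section, we construct profits that look uniform on every $k$ items but, with unexpectedly large probability, order all sets exactly as the weights do.

**Theorem 2.**

*(a) For $1\le k\le n$, there are weights and $k$-uniform profits with $\mathbf{Pr}[q=2^n]\ge(3n)^{-k(k+2)}$.*

*(b) For every $\delta>0$ there is $k_0$ such that, for $k_0\le k\le\sqrt n$, there are weights and $k$-uniform profits with $\mathbf{Pr}[q=2^n]\ge(n/k)^{-(1/2+\delta)k^2}$.*

### 2.1 Analysis

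*Proof of Theorem 2.* We first show that any distribution with bounded $k$-dimensional marginals can be hidden inside a $k$-uniform one. The idea of cancelling the low-order components of a distribution is used in the Boolean setting by Alon, Goldreich and Mansour [1].

**Lemma 3.** *Let $\nu$ be a distribution on $[0,1]^n$ under which every $k$ coordinates have a joint density bounded by $M$. Then there is a $k$-uniform distribution $\mu$ with $\mu\ge\alpha\nu$, where $\alpha=1/(M(3n)^k)$.*

*Proof.* For $|I|\le k$, let $f_I\le M$ be the density of the coordinates in $I$, with $f_\emptyset=1$. Define

$$g_I=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}f_{I'},\qquad g=\sum_{|I|\le k}g_I .$$

Integrating $g_I$ over any one coordinate in $I$ gives zero. Moreover, $\sum_{I\subseteq T}g_I=f_T$ for $|T|\le k$. So integrating $g$ over all coordinates outside a $k$-set $T$ gives $f_T$.

We have $|g|\le M\sum_{j\le k}\binom nj2^j\le M(2n+1)^k\le1/\alpha$. Hence $\mu=\alpha\nu+(1-\alpha g)\,dp$ is a measure with $\mu\ge\alpha\nu$. Its marginal on a $k$-set $T$ has density $\alpha f_T+1-\alpha f_T=1$. □

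The distributions that we hide are built from *rows* $u_1,\dots,u_m\in\mathbb N_0^n$ and *radices* $B_j\ge\max\{4,4\|u_j\|_1\}$. Let $\sigma_0=1$ and $\sigma_j=\sigma_{j-1}/B_j$. The *layered distribution* $\nu$ is the distribution of

$$p=\sum_{j=1}^m t_j\sigma_ju_j, \tag{2}$$

where $t_1,\dots,t_m$ are independent and uniform on $[1,2]$.

**Lemma 4.**

*(a) Every vector $p$ of the form (2) lies in $[0,1]^n$. If $j$ is the first index with $u_j\cdot x\ne u_j\cdot y$, and $u_j\cdot x>u_j\cdot y$, then $p\cdot x-p\cdot y\ge\sigma_j/3$.*

*(b) Let $I$ be a set of $k$ items, and let $R$ index $k$ rows whose restrictions to $I$ are linearly independent. Then $(p_i)_{i\in I}$ has a density bounded by $\prod_{j\in R}\sigma_j^{-1}$.*

*Proof.* For every $j\ge0$,

$$\sum_{l>j}t_l\sigma_l\|u_l\|_1\le\frac12\sum_{l>j}\sigma_{l-1}\le\frac23\sigma_j .$$

For $j=0$, this shows $p\in[0,1]^n$. In the second claim of (a), row $j$ contributes at least $\sigma_j$ to $p\cdot(x-y)$, and the later rows cancel at most $\frac23\sigma_j$ of this.

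For (b), fix all $t_j$ with $j\notin R$. Then $(p_i)_{i\in I}$ is uniform on a parallelepiped. Its volume is $\prod_{j\in R}\sigma_j$ times the absolute value of a nonzero integer determinant. □

Let the last row be $u^*=(1,2,4,\dots,2^{n-1})$, with radix $2^{n+2}$. This row distinguishes all sets. By Lemma 4(a), all vectors of the form (2) then induce the same strict order on $\{0,1\}^n$. We take one of these vectors as the weight vector, so that $q=2^n$ with probability one under $\nu$. By Lemma 3, there are $k$-uniform profits with

$$\mathbf{Pr}[q=2^n]\ge\frac1{M(3n)^k}. \tag{3}$$

It remains to choose the other rows so that $M$ is small.

For part (a) we use the matrix from Joffe's construction of $k$-wise independent variables [15]. Let $P$ be a prime with $n<P\le2n$. The *Vandermonde rows* are $(i^{j-1}\bmod P)_{i\in[n]}$ for $j=1,\dots,k$. Their sums are below $2n^2$, so we can give them radix $8n^2$. Restricted to any $k$ items, they are linearly independent modulo $P$, and hence over $\mathbb R$. Lemma 4(b) gives

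$$M\le(8n^2)^{k(k+1)/2}\le(3n)^{k(k+1)},$$

which proves (a).

For part (b), we reduce the radix to about $n/k$ by using sparse rows. The following lemma is a routine probabilistic construction, proved in the Appendix.

**Lemma 5.** *For every $\eta\in(0,\frac14]$ there is $k_0$ such that, for $k_0\le k\le\sqrt n$, there is a $k\times n$ matrix over $\mathbb N_0$ with row sums at most $8n^{1+2\eta}/k$ in which every $k$ columns have rank greater than $k-\lceil\eta k\rceil$.*

Take these $k$ rows first, each with radix $B=32n^{1+2\eta}/k$. Follow them by the $k$ Vandermonde rows and by $u^*$.

Given $k$ items, choose a maximal set of sparse rows that are linearly independent on these items. It can be completed to a basis by fewer than $\lceil\eta k\rceil$ Vandermonde rows. Each of those has $\sigma_j^{-1}\le(8n^2B)^k\le n^{4k}$, provided $k\ge256$. Therefore

$$M\le B^{k(k+1)/2}\,n^{4k\lceil\eta k\rceil}.$$

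Since $k\le\sqrt n$, we have $\log n\le2\log(n/k)$. It follows that

$$\log\big(M(3n)^k\big)\le\Big(\frac12+10\eta+o(1)\Big)k^2\log\frac nk ,$$

where the term $o(1)$ tends to zero as $k\to\infty$, uniformly in $n\ge k^2$. With $\eta=\min\{\frac14,\frac\delta{11}\}$, inequality (3) proves (b). □

### 2.2 Applications

The construction does not need adversarial weights, nor any dependence between weights and profits.

**Corollary 6.** *Under the conditions of Theorem 2(b), there are $k$-uniform vectors $w$ and $p$, independent of each other, with $\mathbf E[q]\ge2^n(n/k)^{-(1+2\delta)k^2}$.*

*Proof.* Draw $w$ and $p$ independently from the distribution $\mu\ge\alpha\nu$ constructed above. With probability at least $\alpha^2$, both have the form (2), and then $q=2^n$. □

For constant $k$, the number of dominating sets can be large with high probability.

**Corollary 7.** *Fix $k$, let $n$ be sufficiently large, and put $m=\lfloor\frac13n^{1/(2(k+1)^2)}\rfloor$. There are weights and $k$-uniform profits with $\mathbf{Pr}[q\ge2^m]\ge1-e^{-\sqrt n}$.*

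*Proof.* Form $\lfloor n/m\rfloor$ independent blocks, each a copy of the instance of Theorem 2(a) on $m$ items. Scale the weights of each block so that any two of its subsets differ in weight by more than the total weight of all earlier blocks. Leftover items get independent uniform profits, and each is heavier than all blocks together.

Call a block successful if all its $2^m$ subsets are dominating within the block. Each subset of a successful block, joined with all earlier blocks, is dominating in the whole instance. The blocks succeed independently, and the expected number of successes is at least

$$\lfloor n/m\rfloor(3m)^{-k(k+2)}\ge n(3m)^{-(k+1)^2}\ge\sqrt n.\qquad\square$$

Finally, if the set of solutions may be restricted, then the separated scales are unnecessary, and the exponent $k^2$ drops to $k$.

**Corollary 8.** *For $1\le k\le n$, there are a set $\mathcal S\subseteq\{0,1\}^n$, weights and $k$-uniform profits such that the expected number of Pareto-optimal solutions within $\mathcal S$ is at least $2^n(48n^5)^{-k}$.*

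*Proof.* Let $u_1,\dots,u_k$ be the Vandermonde rows. Let $\mathcal S$ be a largest set on which every $u_j\cdot x$ is constant, so that $|\mathcal S|\ge2^n(2n^2)^{-k}$. Put $w=2^{-n-1}u^*$ and $p=w+\frac1{8kn}\sum_jt_ju_j$, with the $t_j$ independent and uniform on $[1,2]$.

On $\mathcal S$, profit and weight differ by a constant, so every member is Pareto-optimal. Also $p\in[0,1]^n$, and any $k$ profits have joint density at most $(8kn)^k$. Now apply Lemma 3. □

## 3 Aligned sets

In Sections 3 to 5, the weights are arbitrary positive numbers. The profits lie in $[0,1]$, are $k$-wise independent, and have densities at most $\phi$.

We may assume that all sets have different weights. To see this, perturb the weights so that ties are broken and strict inequalities are preserved. For each undominated weight/profit pair of the original instance, take the set with that pair which is lightest after the perturbation. This set is dominating in the new instance, so $q$ does not decrease.

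A *move* is a vector $v\in\{-1,0,1\}^n$ with $w\cdot v<0$. Its *length* $|v|$ is the size of its support. It *applies* to $x$ if $x+v\in\{0,1\}^n$. Thus $x$ is dominating if and only if $p\cdot v<0$ for every move that applies to $x$.

A set $T$ of items is *aligned* if $p\cdot v<0$ for every move supported in $T$. In other words, weights and profits order the subsets of $T$ in the same way. Subsets of aligned sets are aligned.

A family of 0/1 vectors *shatters* $T$ if its restrictions to $T$ include all of $\{0,1\}^T$. Pajor's lemma [22] states that every family $\mathcal F\subseteq\{0,1\}^n$ shatters at least $|\mathcal F|$ sets. If the dominating sets shatter $T$, then every move supported in $T$ applies to one of them, so $T$ is aligned. Consequently,

$$q\le\text{the number of aligned sets}. \tag{4}$$

The following theorem provides the exponent that matches Theorem 2(b).

**Theorem 9.** *Let $T$ be a set of $d$ items, and let $r$ be an integer with $1\le r\le\min\{k,d/3\}$. Then*

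$$\mathbf{Pr}[T\text{ is aligned}]\le(2\phi d^4)^r\Big(\frac{3r}d\Big)^{r^2/2}.$$

*Proof.* The profit vectors for which $T$ is aligned lie in a polytope. We will find $r$ coordinates on which the projection of this polytope has very small volume. The main tool says that vectors whose subset sums lie on a short path have few robustly independent subfamilies.

For vectors $a_1,\dots,a_d$ in a Euclidean space and $i\in I\subseteq[d]$, let $h_I(i)$ be the distance of $a_i$ from the span of $\{a_j:j\in I,\ j<i\}$. Call $I$ *$\rho$-free* if $h_I(i)\ge\rho$ for all $i\in I$.

**Lemma 10.** *Suppose the subset sums of $a_1,\dots,a_d$ can be listed so that the distances between consecutive sums add up to at most $L$. Then, for $j\ge1$ and $\rho>0$, there are at most $3^jL/(2\rho)$ sets of size $j$ that are $\rho$-free.*

The proof is a metric version of counting the lattice points of a zonotope by independent sets [24]. In place of the number of points we use the integral of an upper envelope of Gaussians, known in information theory as the Shtarkov sum; see [18].

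*Proof.* By scaling, assume $\rho=1$, and call the $1$-free sets *free*. For a finite nonempty set $Z$ in a Euclidean space $E$, define

$$\Gamma_E(Z)=\int_E\max_{z\in Z}g_E(y-z)\,dy ,$$

where $g_E$ is the standard normal density on $E$. For $E=\{0\}$, the value is $1$. Now let $Z$ be the set of subset sums. We show that

$$\sum_{I\text{ free}}3^{-|I|}\ \le\ \Gamma_E(Z)\ \le\ 1+\frac L2 . \tag{5}$$

The lemma follows because the empty set contributes $1$ to the left side.

For two points $z,z'$ at distance $b$, the integral of $(g_E(y-z')-g_E(y-z))_+$ equals $\theta(b)$, the probability that a standard normal variable lies in $[-b/2,b/2]$. We have $\theta(b)\le b/2$, and $\theta(b)>1/3$ for $b\ge1$. Inserting the points of $Z$ in the listed order gives the upper bound in (5).

We prove the lower bound, for arbitrary vectors, by induction on $d$. The case $d=0$ is trivial. Write $Z=Z'\cup(Z'+a_1)$, where $Z'$ consists of the subset sums of $a_2,\dots,a_d$, and put $b=\|a_1\|$.

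If $b<1$, then no free set contains the index $1$, and $\Gamma_E(Z)\ge\Gamma_E(Z')$ suffices. Otherwise, let $\Pi$ be the orthogonal projection onto $E'=a_1^\perp$. A set $I$ containing $1$ is free exactly if $I\setminus\{1\}$ is free for $\Pi a_2,\dots,\Pi a_d$. So it suffices to prove

$$\Gamma_E(Z)\ge\Gamma_E(Z')+\theta(b)\,\Gamma_{E'}(\Pi Z'). \tag{6}$$

Fix $y'\in E'$. On the line $y'+ta_1/b$, the envelope of $Z'$ is

$$f(t)=\max_{z\in Z'}\ g_{E'}(y'-\Pi z)\;g_{\mathbb R}(t-z\cdot a_1/b).$$

Let $f_0\le f$ be the term whose coefficient $g_{E'}(y'-\Pi z)$ is largest. For a level $s>0$, consider the bounded set $U=\{f>s\}$ and the interval $U_0=\{f_0>s\}\subseteq U$.

Every progression $t+b\mathbb Z$ that meets $U$ has a last point in $U$, and its next point lies in $(U+b)\setminus U$. Hence this set has measure at least $\min\{|U_0|,b\}$, which is the measure of $(U_0+b)\setminus U_0$. Integrating over $s$ gives

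$$\int(f(t-b)-f(t))_+\,dt\ \ge\ \int(f_0(t-b)-f_0(t))_+\,dt\ =\ \theta(b)\max_{z\in Z'}g_{E'}(y'-\Pi z).$$

Integrating over $y'$ yields (6). □

We return to the theorem and assume $T=[d]$. Let

$$K=\{p\in[0,1]^d:\ p\cdot v\le0\text{ for every move }v\text{ supported in }T\}.$$

This polytope depends only on the weights. It has full dimension, because a small positive multiple of $(w_1,\dots,w_d)$ lies in its interior.

As in the construction of an Auerbach basis, choose a $d\times d$ matrix $A$ with rows in $K$ that maximizes $|\det A|$. Let $a_1,\dots,a_d$ be its columns. By Cramer's rule, for every $p\in K$ there is $\lambda\in[-1,1]^d$ such that $p_i=\lambda\cdot a_i$ for all $i$.

List the sets $x\subseteq T$ by increasing weight. Along this list, every coordinate of $Ax$ is nondecreasing and stays in $[0,d]$. So Lemma 10 applies with $L=d^2$.

Put $\rho_j=rd^2(3r/d)^j$ for $j\in[r]$. A uniformly random $r$-subset of $T$ contains a given $j$-set with probability at most $(r/d)^j$. It therefore contains some $\rho_j$-free $j$-set with probability at most

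$$\Big(\frac rd\Big)^j\frac{3^jd^2}{2\rho_j}=\frac1{2r}.$$

Fix an $r$-set $I$ that contains no such set for any $j\in[r]$. If $j$ of the numbers $h_I(i)$ were at least $\rho_j$, their indices would form a $\rho_j$-free set, since removing indices can only increase the distances. So the $j$-th largest of these numbers is below $\rho_j$, and

$$\prod_{i\in I}h_I(i)\le\prod_{j=1}^r\rho_j\le(rd^2)^r\Big(\frac{3r}d\Big)^{r^2/2}.$$

Orthonormalize $(a_i)_{i\in I}$ by the Gram–Schmidt process. The coordinates of $\lambda$ along the resulting vectors lie in $[-\sqrt d,\sqrt d]$. The vector $(p_i)_{i\in I}$ is their image under a triangular matrix with diagonal entries $h_I(i)$. Hence the projection of $K$ onto the coordinates in $I$ has volume at most $(2\sqrt d)^r\prod_{i\in I}h_I(i)$.

The set $I$ does not depend on the profits. As $r\le k$, the profits in $I$ have joint density at most $\phi^r$. Since $2rd^{5/2}\le2d^4$, Theorem 9 follows. □

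From now on we fix a constant $a\ge0$, assume $n\ge2$ and $\phi\le n^a$, and put

$$d_0=\lceil98(a+8)\log n\rceil .$$

**Corollary 11.** *If $d_0\le d\le n$ and $k^2\ge2(a+8)d\log n$, then every set of $d$ items is aligned with probability at most $n^{-3d}$.*

*Proof.* Take $r=\min\{k,\lfloor d/6\rfloor\}$. Since $\lfloor d/6\rfloor\ge d/7$, the hypotheses give $r^2/2\ge(a+8)d\log n$. The bound of Theorem 9 is then at most $n^{(a+5)d}2^{-r^2/2}\le n^{-3d}$. □

## 4 Typical instances

Let $D$ be the size of the largest aligned set. If $D<d_0$, then (4) gives the quasi-polynomial bound $q\le n^{d_0}$. In this section, we improve it to a polynomial bound in expectation. We write $\mathbf E[q;\mathcal E]$ for the expectation of $q$ times the indicator of the event $\mathcal E$.

**Theorem 12.** *For all $a\ge0$ and $\gamma\in(0,1)$ there is $C$ such that the following holds for sufficiently large $n$. If $\phi\le n^a$ and $k\ge n^\gamma$, then $\mathbf E[q;D<d_0]\le n^C$.*

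Under these conditions, Corollary 11 gives $\mathbf{Pr}[D\ge d_0]\le n^{-2d_0}$. By Markov's inequality, each $q(i)$ therefore exceeds $n^{C+2}$ with probability at most $2/n^2$. So the algorithm runs in polynomial time with probability at least $1-2/n$.

*Proof of Theorem 12.* We relax domination to a local condition, bound the number of locally dominating sets under full independence, and transfer this bound using small circuits.

The transfer uses Braverman's theorem [6] for depth three. It provides an absolute constant $\kappa\ge1$ with the following property. Consider an AND/OR circuit of depth three and size $s\ge2$, with unbounded fan-in and literals as inputs, and let $0<\eta\le1/2$. Its acceptance probability changes by at most $\eta$ if independent uniform input bits are replaced by $(\log(s/\eta))^\kappa$-wise independent uniform bits. We set

$$\ell=\lfloor n^{\gamma/(2\kappa)}\rfloor,\qquad b=\lceil\log^3n\rceil,\qquad N=2^b .$$

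For each item $i$, choose quantiles $0=\tau_i(0)<\dots<\tau_i(N)=1$ with $\mathbf{Pr}[p_i\le\tau_i(j)]=j/N$. Consecutive quantiles differ by at least $1/(\phi N)$. Define $J_i\in[N]$ by $\tau_i(J_i-1)<p_i\le\tau_i(J_i)$. The entries of $J$ are uniform and $k$-wise independent, and so are the $nb$ bits that encode them. The profit vector lies in

$$\mathrm{Box}(J)=\prod_{i=1}^n[\tau_i(J_i-1),\tau_i(J_i)].$$

A move $v$ is *certain* if $p'\cdot v\ge0$ for all $p'\in\mathrm{Box}(J)$. It is *undecided* if $p'\cdot v$ takes both negative and nonnegative values on the box.

For $U\subseteq[n]$, let $\mathcal L_J(U)$ consist of all $x\in\{0,1\}^U$ to which no certain move of length at most $\ell$ and with support in $U$ applies. This family depends only on the entries of $J$ in $U$. Write $\mathcal L_J=\mathcal L_J([n])$. Every dominating set belongs to $\mathcal L_J$, and the restriction to $U$ of a member of $\mathcal L_J$ belongs to $\mathcal L_J(U)$.

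**Lemma 13.** *If $J$ is uniform on $[N]^n$, then $\mathbf E[|\mathcal L_J|]\le n^{O(1)}$, with an exponent depending only on $a$ and $\gamma$.*

*Proof.* Put $\varepsilon=1/(2\phi n)$. For $p'\in[-2,2]^n$ and $U\subseteq[n]$, call $x\in\{0,1\}^U$ *robust* if $p'\cdot v<-\varepsilon$ for every move $v$ of length at most $\ell$ that is supported in $U$ and applies to $x$. Restrictions of robust vectors are robust.

We first bound the number of robust vectors for every fixed $p'$, by iterating Dudley's sampling argument [10]. Let $H=\lceil4\phi n^2\rceil$, $\lambda=\lfloor\sqrt\ell\rfloor$ and $m^*=\lceil\log n/\log\lambda\rceil=O(1)$. We claim that, for $0\le m\le m^*$ and $|U|\le\lambda^m$, there are at most $H^{m+1}$ robust vectors on $U$.

This is clear for $m=0$. Suppose it holds for $m-1$ but fails for $m$. All values $p'\cdot x$ lie in an interval of length $2n\le H\varepsilon$. So there are $H^m+1$ robust vectors whose values differ pairwise by at most $\varepsilon$. Any two of them differ in more than $\ell$ coordinates, since otherwise the heavier one would not be robust.

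Draw $\lambda^{m-1}$ items independently and uniformly from $U$. A given pair of these vectors agrees on the whole sample with probability at most $(1-\ell/|U|)^{\lambda^{m-1}}\le e^{-\lambda}$. There are only polynomially many pairs, so for large $n$ some sample separates all of them. This gives $H^m+1$ robust vectors on at most $\lambda^{m-1}$ items, a contradiction. The claim follows.

Next we turn the members of $\mathcal L_J$ into robust vectors by shifting $J$. Extend each $\tau_i$ to all integers, with increments $1/(\phi N)$ outside $\{0,\dots,N\}$. Let $g=\lfloor N/n\rfloor\ge N/(2n)$. For $x\in\mathcal L_J$, define

$$J_i'=\begin{cases}J_i+g&\text{if }x_i=1,\\ J_i-1-g&\text{if }x_i=0,\end{cases}\qquad p_i'=\tau_i(J_i')\in[-2,2].$$

Let $v$ be a move of length at most $\ell$ that applies to $x$. It is not certain, so its minimum over the box is negative:

$$\sum_{i:\,v_i=1}\tau_i(J_i-1)-\sum_{i:\,v_i=-1}\tau_i(J_i)<0 .$$

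Here $v_i=1$ implies $x_i=0$, and $v_i=-1$ implies $x_i=1$. Hence $p'\cdot v<-g/(\phi N)\le-\varepsilon$, and $x$ is robust for $p'$.

The map $(J,x)\mapsto(J',x)$ is injective. The vector $J'$ determines $p'$ and takes at most $(N+2g+1)^n\le e^3N^n$ values. Therefore $\sum_J|\mathcal L_J|\le e^3N^nH^{m^*+1}$. □

To transfer this bound, we need a short list of candidates for the members of $\mathcal L_J$, each of which can be computed locally. Call $J$ *tame* if none of the families $\mathcal L_J(U)$ shatters a set of size $d_0$.

**Lemma 14.** *There is a set $\Omega$ of $2^{O(\log^3n)}$ codes with the following properties. Each $\omega\in\Omega$ specifies a set $S_\omega$ of $O(\log^2n)$ items and a map $J\mapsto x^\omega(J)\in\{0,1\}^n$. The $i$-th coordinate of $x^\omega(J)$ depends only on the entries of $J$ in $S_\omega\cup\{i\}$. If $J$ is tame, then every member of $\mathcal L_J$ equals $x^\omega(J)$ for some $\omega$.*

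The proof combines the one-inclusion predictor of Haussler, Littlestone and Warmuth [13] with compression by majority vote [11, 17].

*Proof.* We use the following theorem from [13]. If a family $\mathcal F\subseteq\{0,1\}^U$ shatters no set of size $d_0$, then the graph joining its members at Hamming distance one has an orientation with all out-degrees at most $d_0$. For every $U$ and every $\mathcal F\subseteq\{0,1\}^U$, fix an orientation that minimizes the largest out-degree.

A *hint* is a pair $(S,y)$ with $|S|\le3d_0$ and $y\in\{0,1\}^S$. Given $J$, it predicts a bit for each item $i$. If $i\in S$, the prediction is $y_i$. Otherwise, consider the two extensions of $y$ to $U=S\cup\{i\}$.

- If both lie in $\mathcal L_J(U)$, predict according to the head of the edge between them.
- If exactly one does, predict according to that one.
- If neither does, predict $0$.

Fix a tame $J$, a member $x\in\mathcal L_J$ and any distribution on $[n]$. Draw $3d_0+1$ items independently, and let $U$ be the set of items drawn. Use the first $3d_0$ draws, labelled according to $x$, as a hint to predict the last draw.

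An error requires that the last item occurs only once among the draws, and that an edge leaves $x|_U$ in the direction of this item. At most $d_0$ of the $3d_0+1$ draws have both properties. By symmetry, the error probability is below $1/3$.

Thus, for every distribution on the items, some hint errs with probability at most $1/3$. By the minimax theorem, there is a distribution on hints that predicts each $x_i$ correctly with probability at least $2/3$. Let $t$ be the least odd integer above $18\ln n$, and draw $t$ hints from this distribution. By Hoeffding's inequality, their majority is wrong on a given item with probability at most $e^{-t/18}<1/n$. So the majority of some $t$ hints equals $x$.

Let $\Omega$ be the set of all $t$-tuples of hints. Let $S_\omega$ be the union of the sets in the tuple $\omega$, and let $x^\omega$ be the majority prediction. Then $|S_\omega|\le3d_0t$ and $|\Omega|\le(2n+1)^{3d_0t}$. □

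Order $\Omega$ arbitrarily. Let $Y_\omega(J)$ be the indicator of the event that $x^\omega(J)\in\mathcal L_J$ and $x^\omega(J)\ne x^{\omega'}(J)$ for all $\omega'<\omega$. Then

$$\sum_{\omega\in\Omega}Y_\omega(J)\le|\mathcal L_J|,\quad\text{with equality if }J\text{ is tame}. \tag{7}$$

The function $Y_\omega$ is the conjunction of the following conditions.

1. For each move $v$ of length at most $\ell$: the move $v$ is not certain, or it does not apply to $x^\omega$.
2. For each $\omega'<\omega$: there is an item $i$ with $x_i^\omega\ne x_i^{\omega'}$.

A condition of the first kind depends on $\ell+O(\log^2n)$ entries of $J$. A condition of the second kind is a disjunction of $n$ statements, each depending on $O(\log^2n)$ entries. So every condition has a disjunctive normal form of size $2^{O(\ell b)}$ in the bits of $J$. There are at most $(2n+1)^\ell+|\Omega|$ conditions. Hence $Y_\omega$ has a circuit of depth three and size $2^{O(\ell b)}$.

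Apply Braverman's theorem with $\eta=1/|\Omega|$. The independence it requires is $(O(\ell b))^\kappa$, which is at most $n^\gamma\le k$ for large $n$. So the expectation of $\sum_\omega Y_\omega$ exceeds its value under full independence by at most $1$. By (7) and Lemma 13,

$$\mathbf E[q;J\text{ tame}]\le\mathbf E\Big[\sum_\omega Y_\omega\Big]\le n^{O(1)}. \tag{8}$$

It remains to treat the case that $D<d_0$ and $J$ is not tame. Then some $\mathcal L_J(U)$ shatters a set $T$ of size $d_0\le\ell$, so no move supported in $T$ is certain. As $T$ is not aligned, one of these moves has $p\cdot v\ge0$. This move is undecided.

A fixed move $v$ with $|v|\le d_0\le k$ is undecided with probability at most $|v|/N$. To see this, partition the $N^{|v|}$ equally likely values of $J$ on the support of $v$ into maximal progressions $J,J+v,J+2v,\dots$. There are at most $|v|N^{|v|-1}$ progressions. The maximum of $p'\cdot v$ over $\mathrm{Box}(J)$ equals its minimum over $\mathrm{Box}(J+v)$. So $v$ is undecided for at most one member of each progression.

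Since $D<d_0$ implies $q\le n^{d_0}$, we obtain

$$\mathbf E[q;\,D<d_0,\ J\text{ not tame}]\le n^{d_0}(2n+1)^{d_0}\frac{d_0}N\le1$$

for large $n$. Together with (8), this proves Theorem 12. □

## 5 Upper bound

We now combine the last two sections. The case $a=0$ of the following theorem, together with Theorem 2(b), gives (1).

**Theorem 15.** *For every $a\ge0$ there is $C$ such that the following holds for every $\delta>0$ and all $k$ with $k_0(a,\delta)\le k\le\sqrt n$. If the weights are arbitrary positive numbers, and the profits are $k$-wise independent with values in $[0,1]$ and densities at most $n^a$, then*

$$\mathbf E[q]\le2^n\Big(\frac nk\Big)^{-(\frac12-\delta)k^2}+n^C .$$

*Proof.* Let $\Lambda$ denote the first term on the right. As $n\ge k_0^2$, we may assume that both $k$ and $n$ are large. Let $X_d$ be the number of aligned sets of size $d$, and put $d_1=n/\log^3n$.

By Theorem 9 with $r=k$, a set of more than $d_1$ items is aligned with probability at most

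$$n^{(a+5)k}\,(3\log^3n)^{k^2/2}\Big(\frac kn\Big)^{k^2/2}.$$

For large $k_0$, the product of the first two factors is at most $\frac12n^{\delta k^2/2}\le\frac12(n/k)^{\delta k^2}$. Summing over at most $2^n$ sets gives

$$\sum_{d>d_1}\mathbf E[X_d]\le\Lambda/2 . \tag{9}$$

Suppose first that $k^2\log n\le n$. Then $\Lambda\ge2^{n/2}$, and there are at most $(n+1)^{d_1}\le\Lambda/2$ sets of size at most $d_1$. By (4) and (9), $\mathbf E[q]\le\Lambda$.

Now suppose that $k^2\log n>n$. Then $k^2>d_1\log^2n$, so Corollary 11 applies to all $d$ with $d_0\le d\le d_1$ and gives $\mathbf E[X_d]\le n^{-2d}$. In particular, $\mathbf{Pr}[D\ge d_0]\le n^{-2d_0}$. There are at most $n^{d_0}$ sets of size less than $d_0$. Hence, by (4) and (9),

$$\mathbf E[q;D\ge d_0]\le n^{d_0}\,\mathbf{Pr}[D\ge d_0]+\sum_{d\ge d_0}\mathbf E[X_d]\le1+\Lambda/2 .$$

In this case we also have $k\ge n^{1/3}$. Theorem 12 with $\gamma=1/3$ bounds $\mathbf E[q;D<d_0]$ by a polynomial whose degree depends only on $a$. Adding the two bounds proves the theorem. □

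## 6 Discrete distributions

A large number of dominating sets rules out only those algorithms that enumerate them. In this section, we show that the construction of Section 2 can hide an arbitrary knapsack instance. We use integer profits, so that the result refers to the usual bit model of computation.

**Theorem 16.** *Let $k=k(n)\in[n]$ and $T(n)\ge1$ be computable in time polynomial in $n$. Suppose an exact knapsack algorithm has expected running time $T(n)\,m^{O(1)}$, for all $n$ and $m$, whenever the weights and the capacity are integers in $[2^m]$ and the profits are $k$-wise independent and uniform on $[2^m]$. Then a randomized algorithm solves every knapsack instance with $n$ items and input length $L$, with probability at least $2/3$, in time $T(n)\,n^{O(k^2)}L^{O(1)}$.*

*Proof.* Let the given instance have positive integer weights $w'$, profits $p'$ and capacity $c'\le\|w'\|_1$. Take the Vandermonde rows $u_1,\dots,u_k$, followed by $u_{k+1}=p'$ with radix $4\|p'\|_1$. Let $\nu$ be the resulting layered distribution. As in Theorem 2(a), its $k$-dimensional marginals have densities at most $M=(3n)^{k(k+1)}$, and there is a $k$-uniform $\mu\ge\alpha\nu$ with $\alpha=(3n)^{-k(k+2)}$.

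Put $W=2n^2+\|w'\|_1$. For $z\in\{0,\dots,2n^2-1\}^k$, define

$$w=w'+\sum_{j=1}^kW^{k+1-j}u_j,\qquad c_z=c'+\sum_{j=1}^kW^{k+1-j}z_j .$$

There are no carries in base $W$. So $w\cdot x\le c_z$ holds exactly if $(u_1\cdot x,\dots,u_k\cdot x,w'\cdot x)$ is lexicographically at most $(z,c')$.

Let $m$ be the least integer with $2^m>\max\{W^{k+1},3n/\sigma_{k+1}\}$, and round each profit to $\hat p_i=\lceil2^mp_i\rceil$. Note that $m=L^{O(1)}$. Under $\mu$, the rounded profits are $k$-wise independent and uniform on $[2^m]$. Under $\nu$, the algorithm therefore takes expected time at most $T(n)m^{O(1)}/\alpha$ on each instance $(w,\hat p,c_z)$.

Under $\nu$, Lemma 4(a) and the choice of $m$ show that a lexicographically larger tuple $(u_1\cdot x,\dots,u_k\cdot x,p'\cdot x)$ gives a strictly larger value $\hat p\cdot x$.

Let $x^*$ be optimal for the given instance, and consider $z=(u_1\cdot x^*,\dots,u_k\cdot x^*)$. Then $x^*$ is feasible for $c_z$. Let $x$ be optimal for $(w,\hat p,c_z)$. The tuple $(u_j\cdot x)_{j\le k}$ is lexicographically at most $z$ by feasibility, and at least $z$ by optimality. So it equals $z$. It follows that $w'\cdot x\le c'$ and $p'\cdot x\ge p'\cdot x^*$, that is, $x$ solves the given instance.

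The reduction samples $\hat p$ according to $\nu$ and tries all $(2n^2)^k$ values of $z$. It stops each run after ten times the above bound on the expected time, and returns the best solution found that is feasible for the given instance. By Markov's inequality, the run with the correct $z$ finishes with probability at least $9/10$.

To sample with finite precision, truncate each $t_j$ after $m+\lceil\log(nM)\rceil+10$ binary places. Each $p_i$ has density at most $M$, so this changes $\hat p$ with probability below $1/10$. The success probability remains above $2/3$. □

For constant $k$, an algorithm as in Theorem 16 with polynomial $T$ would thus imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

For $k=o(\sqrt{n/\log n})$, an algorithm with $T(n)=2^{o(n)}$ would solve every knapsack instance in randomized time $2^{\varepsilon n}L^{O(1)}$, for every $\varepsilon>0$. The textbook reduction from 3-SAT to subset sum uses a number of items that is linear in the size of the formula. By the sparsification lemma [14], such an algorithm would therefore contradict the randomized Exponential Time Hypothesis.

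## A Proof of Lemma 5

Let $H=\lceil n^\eta\rceil$, $s=\lceil\eta k\rceil$ and $\pi=\min\{1,H/k\}$. Choose the entries of the matrix independently. Each entry is zero with probability $1-\pi$, and otherwise uniform on $[H]$. No single value then has probability above $\beta=\max\{e^{-H/k},1/H\}$.

We first bound the row sums. Since $\pi n\ge n/k\ge\sqrt n$, the Chernoff bound shows that some row has more than $2\pi n$ nonzero entries with probability at most $ke^{-\sqrt n/3}$. Otherwise, all row sums are at most

$$2\pi nH\le2nH^2/k\le8n^{1+2\eta}/k .$$

For the ranks, we use an observation of Odlyzko [20]. On a subspace of $\mathbb R^k$ of dimension at most $k-s$, some $s$ coordinates are determined by the others. A random column therefore lies in a fixed such subspace with probability at most $\beta^s$.

If $k$ columns have rank at most $k-s$, then some $s$ of them lie in the span of the other $k-s$. The probability that this happens for some choice of columns is at most

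$$n^k2^k\beta^{s^2}\le\big(2n\,\beta^{\eta^2k}\big)^k .$$

For large $k_0$ we have $\beta^{\eta^2k}\le\max\{e^{-\eta^2H},n^{-\eta^3k}\}\le n^{-2}$, so this probability is at most $(2/n)^k$. The two failure probabilities add up to less than one, and the required matrix exists. □
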